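\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{{\rm tr}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mH}{\mathbf H}
\newcommand{\mO}{\mathbf O}
\newcommand{\mP}{\mathbf P}
\newcommand{\mT}{\mathbf T}
\newcommand{\mW}{\mathbf W}
\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mZ}{\mathbf Z}

\title[Spectral laws of infinite Hermitian arrays]{The spectral laws of infinite Hermitian arrays with dependent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

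\begin{document}

\maketitle
\begin{abstract}
We determine all the limiting spectral measures of the $n\times n$ corners of an infinite Hermitian array, divided by $\sqrt n$. They are the laws whose distribution function $F$ is absolutely continuous off the origin and satisfies $0\le F(x)-xF'(x)/2\le 1$. So every such limit has a density at most $2/|x|$ off the origin, however the entries depend on each other. As an application, the limiting law of random Hankel matrices is absolutely continuous.

Every centered law of finite variance in this class is attained by pairwise independent entries that grow as slowly as we like, but not every one is attained by entries of bounded variance. The limits of Wigner arrays with pairwise independent, identically distributed Gaussian entries, of arbitrary variance, are weakly dense in the class.
\end{abstract}

\section{Preliminaries and main results}

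For an $n\times n$ matrix $\mA$ we write $\tr_n(\mA)=\frac1n\Tr(\mA)$. The operator norm is $\|\mA\|$, and $\|\mA\|_\HS^2=\Tr(\mA^*\mA)$. If $\mA$ is Hermitian with eigenvalues $\la_1,\dots,\la_n$, its spectral measure is $\mu_\mA=\frac1n\sum_j\delta_{\la_j}$.

\begin{defn}
A Hermitian array is a family $\mX=(X_{ij})_{i,j\ge1}$ with $X_{ji}=\overline{X_{ij}}$. Its corners are $\mX_n=(X_{ij})_{i,j=1}^n$, and we put $\mW_n=\mX_n/\sqrt n$. A probability measure $\mu$ is the limiting spectral measure of $\mX$ if $\mu_{\mW_n}\to\mu$ weakly. For a random array we ask this to hold almost surely.
\end{defn}

Wigner's theorem says that independent, identically distributed entries of mean zero and finite variance give the semicircle law. We ask what is left of it when independence is removed. If the $\mW_n$ were unrelated matrices, every law would be a limit. For the corners of one array the answer is the following class.

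\begin{defn}
A probability measure on $\R$ with distribution function $F$ is \emph{admissible} if its restriction to $\R\setminus\{0\}$ has a density $\rho$ and
\begin{equation}\label{adm}
0\le \xi(x):=F(x)-\tfrac12\,x\rho(x)\le 1\qquad\mbox{for almost every }x.
\end{equation}
\end{defn}

That is, $x\rho(x)\le 2F(x)$ for $x>0$ and $|x|\rho(x)\le2(1-F(x))$ for $x<0$. The class is convex and invariant under dilations. It contains every law that is unimodal about the origin. It does not contain the arcsine law.

\begin{thm}[\textbf{Characterization Theorem}]\label{T1}
A probability measure is the limiting spectral measure of some Hermitian array if and only if it is admissible. The array can be taken real.
\end{thm}

The proof rests on the interlacing of eigenvalues and is given in Section \ref{S1}. The necessity half is a short argument, but it makes no assumption on the entries.

\begin{cor}\label{reg}
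Let $\mX$ be a random Hermitian array with any joint distribution. Suppose that $\mu_{\mW_n}$ converges almost surely, or that $E\mu_{\mW_n}$ converges, to a probability measure $\mu$. Then $\mu$ has a density on $\R\setminus\{0\}$ which is at most $2/|x|$.
\end{cor}

This covers all stationary fields of entries, and all patterned matrices whose pattern does not change with $n$, whenever their limits exist. It also covers the block-matrices of \cite{Oraby,ROBS} when the blocks are corners of arbitrarily dependent arrays. Indeed, the commutation matrix used in \cite{Oraby} turns such a block-matrix into a corner of a single array. For Wigner blocks, and for operator-valued semicircular elements in general, absolute continuity off the origin was obtained from the Dyson equation by Alt, Erd\H os and Kr\"uger \cite{AEK}.

Here is a case where no such equation is available. Let $\mH_n=(\zeta_{i+j-1})_{i,j=1}^n$, where the $\zeta_t$ are independent and identically distributed real variables with mean zero and variance one. Bryc, Dembo and Jiang \cite{BDJ} proved that this Hankel array has a limiting spectral measure $\gamma_H$, which is non-random and does not depend on the law of $\zeta_1$. Sen and Vir\'ag \cite{SV} proved that the analogous Toeplitz limit is absolutely continuous. We know of no earlier proof for $\gamma_H$.

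\begin{prop}\label{hankel}
The measure $\gamma_H$ is absolutely continuous, with density at most $2/|x|$.
\end{prop}

\begin{proof}
By Corollary \ref{reg} we only have to exclude an atom at $0$. Take the $\zeta_t$ Gaussian and let $D=\det\mH_n$. The $n$th derivative of $D$ in $\zeta_n$ is $\pm n!$. Testing $D$ against the $n$th Hermite polynomial of $\zeta_n$ therefore gives $E(D^2)\ge n!$.

Let $g_1,\dots,g_{2n-1}$ be the coordinates of $(\zeta_1,\dots,\zeta_{2n-1})$ in the real orthonormal Fourier basis. They are independent standard Gaussians. The Hankel matrix of a sine or a cosine has rank at most two, so $D$ has degree at most two in each $g_t$.

We now argue as in Mahler's inequality \cite{Mahler}. We have $E\log|g_1-z|\ge\log(1+|z|)-C$ for all complex $z$. Factoring a quadratic, we get
$$E\log\Big|\sum_{j=0}^2c_jh_j(g_1)\Big|\ge\max_j\log|c_j|-C',$$
where the $h_j$ are the orthonormal Hermite polynomials. Write $D=\sum_{j\le2}h_j(g_1)D_j$, where the $D_j$ depend on the other variables. Choose $j$ with $E(D_j^2)\ge E(D^2)/3$, and repeat with $D_j$. After $2n-1$ steps,
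$$E\log|D|\ge\tfrac12\log n!-C''n .$$
So the measures $\nu_n=E\mu_{\mH_n/\sqrt n}$ have $\int\log|x|\,d\nu_n$ bounded below. Since $\int x^2d\nu_n=1$, the quantity $\nu_n((-\eps,\eps))\log(1/\eps)$ is bounded uniformly in $n$ and $\eps\in(0,1)$. Hence $\gamma_H(\{0\})=0$.
\end{proof}

Bai \cite[p.~626]{Bai} asked whether Wigner's theorem survives a weakening of independence. Sufficient conditions are given, among other places, in \cite{SSB,GNT,HKW}. Anderson and Zeitouni \cite{AZ} and Oraby \cite{Oraby} found finitely dependent arrays with other limits. Stationary fields built from independent variables are treated in \cite{CHS,BMP}. These works fix a model of dependence and compute its limit. In the rest of this section we fix the limit and look for the array. We keep pairwise independence, which is enough for the strong law of large numbers but not for the central limit theorem \cite{Janson}.

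\begin{thm}\label{T2}
Let $\sigma>0$ and let $0<K_1\le K_2\le\cdots$ tend to infinity. For a probability measure $\mu$ the following are equivalent.
\begin{enumerate}
\item $\mu$ is admissible, with mean zero and variance at most $\sigma^2$.
\item $\mu$ is the limiting spectral measure of a real random array with zero diagonal whose entries $X_{ij}$, $i<j$, are centered and pairwise independent, with $|X_{ij}|\le K_j$ and $n^{-2}\sum_{i,j\le n}X_{ij}^2\to\sigma^2$ almost surely.
\end{enumerate}
\end{thm}

The entries in Theorem \ref{T2} need not be identically distributed. To keep every hypothesis of Wigner's theorem except joint independence, we ask for some smoothness.

\begin{defn}
An admissible law is \emph{regular} if it has mean zero, its support is a compact interval $[a,b]$, it has a H\"older continuous density $\rho$ on $\R$, and $\min(F,1-F)\le C\rho$ on $[a,b]$ for some constant $C$.
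\end{defn}

The last condition holds, for instance, if $\rho$ is positive on $(a,b)$ and monotone near the endpoints.

\begin{thm}\label{T3}
Let $\mu$ be regular. There is $\sigma_0=\sigma_0(\mu)$ such that, for every $\sigma\ge\sigma_0$, $\mu$ is the limiting spectral measure of a real random array whose entries $X_{ij}$, $i\le j$, are pairwise independent and all have the law $N(0,\sigma^2)$.
\end{thm}

\begin{cor}\label{closure}
Consider the non-random limiting spectral measures of all real symmetric arrays whose entries $X_{ij}$, $i\le j$, are pairwise independent with a common centered Gaussian law, of any variance. The weak closure of this set of measures is the class of admissible laws.
\end{cor}

\begin{proof}
The admissible class is weakly closed, by Lemma \ref{mono} below. So by Theorems \ref{T1} and \ref{T3} it is enough to approximate an admissible law by regular ones. Each of the following steps preserves \eqref{adm} and can be made arbitrarily small in the weak topology.

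First, move to the origin the mass of $\{|x|<\kappa\}\cup\{|x|>1/\kappa\}$. On the remaining set this can only increase $F(x)$ for $x>0$ and $1-F(x)$ for $x<0$.

Second, make the mean zero by mixing in a little of $\frac12\delta_0+\frac12U$, where $U$ is uniform on $[R,2R]$ or on $[-2R,-R]$ and $R$ is large.

Third, replace the atom at $0$ by a centered semicircle of the same mass supported in $(-\kappa,\kappa)$.

Fourth, average over dilations close to $1$ with a smooth, compactly supported weight. The density is now H\"older continuous.

Finally, mix in a little of a centered semicircle law whose support contains the previous support in its interior.
\end{proof}

The next proposition shows that the closure cannot be omitted in Corollary \ref{closure}, and that $K_n$ cannot be taken bounded in Theorem \ref{T2}. Let $\mu_*$ be the law with density $2|x|$ on $\{\frac12\le x^2\le1\}$. It has $F(x)=x^2$ on $[1/\sqrt2,1]$, so it is admissible. Its mean is zero and its variance is $\frac34$.

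\begin{prop}\label{sharp}
No random Hermitian array with $\sup_{i,j}E|X_{ij}|^2<\infty$ has the limiting spectral measure $\mu_*$.
\end{prop}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We use three standard facts.

\begin{enumerate}
\item[(F1)] The limiting spectral measure is unchanged if we add a Hermitian array whose $n$th corner has rank $o(n)$, or has Hilbert--Schmidt norm $o(n)$ (\emph{cf.} \cite{Bai}).

\item[(F2)] Let $N_n(x)$ be the number of eigenvalues of $\mX_n$ that are at most $x$. Cauchy's interlacing theorem says that
\begin{equation}\label{cauchy}
0\le N_{n+1}(x)-N_n(x)\le1 .
\end{equation}
So it is enough to check convergence along a sequence $0=n_0<n_1<\cdots$ with $n_{l+1}/n_l\to1$. In particular, the limit is unchanged if we conjugate $\mX$ by a direct sum of orthogonal matrices acting on the blocks $I_l=\{n_{l-1}+1,\dots,n_l\}$.

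\item[(F3)] Let $f$ be $L$-Lipschitz on the unit sphere of $\R^m$, or on a product of groups $SO(m_i)$ with all $m_i\ge m\ge3$, for the Euclidean metric. Under the uniform measure, $P(|f-Ef|>t)\le2e^{-cmt^2/L^2}$ \cite[Chapter 5]{Meckes}. If $\Pi$ is a uniformly random projection of rank $D$ in $\R^m$, $a$ is a unit vector and $0<t<1$, then $P(|\frac mD|\Pi a|^2-1|>t)\le2e^{-cDt^2}$ \cite[Chapter 5]{Ver}.
\end{enumerate}

\subsection{Proof of Theorem \ref{T1}}\label{S1}

\begin{lem}\label{mono}
A probability measure is admissible if and only if
\begin{equation}\label{two}
0\le tF(x/\sqrt t)-sF(x/\sqrt s)\le t-s\qquad\mbox{for all $x\in\R$ and $0<s<t$.}
\end{equation}
\end{lem}

\begin{proof}
For $x=0$ the condition is empty. For $x>0$ the upper bound always holds, and the lower bound says that $F(y)/y^2$ is non-increasing on $(0,\infty)$. In that case $0\le F(y')-F(y)\le (y'/y)^2-1$ for $0<y<y'$. So $F$ is locally Lipschitz on $(0,\infty)$, and differentiation gives $y\rho(y)\le2F(y)$. Conversely, this inequality and absolute continuity make $F(y)/y^2$ non-increasing. The case $x<0$ is the same, with $1-F$ in place of $F$.
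\end{proof}

By right-continuity it is enough to check \eqref{two}, for given $s$ and $t$, on a dense set of $x$. So the condition passes to weak limits.

Suppose that $\mu$ is the limiting spectral measure of $\mX$. By \eqref{cauchy},
$$0\le N_{\lfloor tn\rfloor}(x\sqrt n)-N_{\lfloor sn\rfloor}(x\sqrt n)\le\lfloor tn\rfloor-\lfloor sn\rfloor .$$
Dividing by $n$, we get \eqref{two} whenever $x/\sqrt s$ and $x/\sqrt t$ are continuity points of $F$. Hence $\mu$ is admissible. The same argument applies after taking expectations, which proves Corollary \ref{reg}.

Conversely, let $\mu$ be admissible and let $q(u)=\inf\{x:F(x)\ge u\}$. Put
\begin{equation}\label{quant}
\la_k^{(n)}=\sqrt n\;q\Big(\frac{k-1/2}{n}\Big),\qquad k=1,\dots,n .
\end{equation}
The counting function of these points is $N_n(x)=\lfloor nF(x/\sqrt n)+\frac12\rfloor$. By \eqref{two} it satisfies \eqref{cauchy}. So the zeros of the polynomials $p_n(z)=\prod_k(z-\la_k^{(n)})$ and $p_{n+1}$ interlace. After cancelling common factors, partial fractions give real numbers $d_n$ and $w_k=w_k^{(n)}$ with
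\begin{equation}\label{pf}
\frac{p_{n+1}(z)}{p_n(z)}=z-d_n-\sum_{k=1}^n\frac{w_k^2}{z-\la_k^{(n)}} .
\end{equation}

We now use the classical bordering construction (\emph{cf.} \cite{FP}). Start with $\mY_1=(\la_1^{(1)})$. Suppose that $\mY_n$ is real symmetric with eigenvalues \eqref{quant} and orthonormal eigenvectors $u_1,\dots,u_n$. For any signs $\eps_k$ put
\begin{equation}\label{border}
\mY_{n+1}=\left[\begin{array}{cc}\mY_n&y\\ y^T&d_n\end{array}\right],\qquad y=\sum_{k=1}^n\eps_kw_ku_k .
\end{equation}
By \eqref{pf} and the Schur complement formula, $\mY_{n+1}$ has characteristic polynomial $p_{n+1}$. The resulting array $\mY$ has the limiting spectral measure $\mu$. \qed

\medskip
We record some properties of $\mY$ when $\mu$ has mean zero and finite variance $v$. For $\frac{k-1}n<u<\frac kn$ we have $|q(\frac{k-1/2}n)|\le|q(\frac u2)|+|q(\frac{1+u}2)|$, and the right side is square integrable. Hence $x^2$ is uniformly integrable under the measures $\mu_{\mY_n/\sqrt n}$, and
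\begin{equation}\label{mom}
\Tr\,\mY_n=o(n^{3/2}),\qquad \|\mY_n\|_\HS^2=(v+o(1))n^2,\qquad\|\mY_n\|=o(n).
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

Assume (2). Then $\mu$ is admissible, and its second moment is at most $\sigma^2$ by Fatou's lemma. Its mean is $\lim\tr_n\mW_n=0$, by uniform integrability.

Assume (1), and let $\mY$ be the array above. We spread out its entries by rotations. Put
$$\delta(n)=\sup_{r\ge n}\Big(r^{-1/4}+K_{\lceil\sqrt r\rceil}^{-1/4}+\big(r^{-3/2}\max_{s\le r}|\Tr\,\mY_s|\big)^{1/2}\Big).$$
This decreases to zero by \eqref{mom}. Let $n_1=1$ and $n_l=n_{l-1}+m_l$, where $m_l=\lceil\delta(n_{l-1})n_{l-1}\rceil$. Let $\mO$ be a direct sum of independent Haar matrices from the special orthogonal groups of the blocks $I_l$, and put $\mZ=\mO\mY\mO^T$. Define a symmetric array $\mZ'$ with zero diagonal by letting $Z'_{ij}$, $i<j$, be the point of $[-K_j/2,K_j/2]$ closest to $Z_{ij}$. We claim that
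\begin{equation}\label{clip}
\|\mZ_n-\mZ_n'\|_\HS=o(n)\qquad a.s.
\end{equation}

By monotonicity we may let $n$ run through the $n_l$. Fix $\theta\in(0,\frac12)$. Let $S$ be the union of the blocks $I_l\subset[1,n]$ with $n_{l-1}\ge\theta n$. They have size at least $\theta\delta(n)n$, and for large $n$ at most $2\theta n$ indices lie outside $S$.

The sum of the squares of the entries in any $r$ rows of $\mZ_n$ is at most the sum of the $r$ largest eigenvalues of $\mY_n^2$. By uniform integrability, the entries outside $S\times S$ contribute at most $\eps(\theta)n^2$ to the square of the norm in \eqref{clip}, where $\eps(\theta)\to0$ as $\theta\to0$.

Let $f$ be the Hilbert--Schmidt norm of $\mZ-\mZ'$ on $S\times S$. For $i\in I_k$ and $j\in I_l$ we have $Z_{ij}=o_i^T\mY^{kl}o_j$. Here $\mY^{kl}$ is the $I_k\times I_l$ block of $\mY$, and $o_i,o_j$ are rows of the Haar matrices. For $i\ne j$ in $S$, the moments of the uniform law on a sphere give
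$$E(Z_{ij}^4)\le C\Big(\frac{\|\mY^{kl}\|_\HS^2}{m_km_l}\Big)^2\le\frac{C}{\theta^4\delta(n)^4}.$$
Hence $E(Z_{ij}-Z'_{ij})^2\le C\theta^{-4}\delta(n)^{-4}K_{\lceil\sqrt n\rceil}^{-2}$, which tends to zero. A diagonal entry $Z_{ii}$ with $i\in I_l\subset S$ has mean $(\Tr\,\mY_{n_l}-\Tr\,\mY_{n_{l-1}})/m_l=o(\sqrt n)$. Its variance is at most $C\theta^{-2}\delta(n)^{-2}=o(n)$. Therefore $Ef=o(n)$.

Now $f$ is the distance from $\mZ|_{S\times S}$ to a convex set, so it is a $2\|\mY_n\|$-Lipschitz function of $\mO$. By (F3),
$$P(f>Ef+\eps n)\le2\exp(-c\,\eps^2\theta n^{3/4}).$$
So $f=o(n)$ almost surely. Letting $\theta\to0$ proves \eqref{clip}.

Fix a realization for which \eqref{clip} holds. By (F1) and (F2), $\mZ'$ has the limit $\mu$. By \eqref{mom}, $\|\mZ'_n\|^2_\HS=(v+o(1))n^2$ and $\|\mZ'_n\|=o(n)$.

Let $\beta=\sqrt{\sigma^2-v}$, and let $\mZ''$ be obtained by adding $\beta$ to $Z'_{ij}$ and $Z'_{ji}$ whenever $i<j$ and $K_j\ge2\beta$. Each corner changes by a matrix of rank at most one plus a matrix of bounded norm, so the limit is still $\mu$. Since $|\sum_{i,j\le n}Z'_{ij}|\le n\|\mZ'_n\|=o(n^2)$, the mean square of the entries now tends to $\sigma^2$.

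Finally, put $X_{ij}=\eps_i\eps_jZ''_{ij}$ with independent uniform signs $\eps_i$. This does not change the spectra of the corners. The products $\eps_i\eps_j$, $i<j$, are centered and pairwise independent. \qed

\subsection{Proof of Theorem \ref{T3}}

Throughout, $\mu$ is regular and $\alpha\in(0,1)$ is a H\"older exponent of $\rho$. Then $\rho>0$ on $(a,b)$. The function $\xi$ of \eqref{adm} is H\"older continuous, equals $0$ to the left of $a$, and equals $1$ to the right of $b$. Moreover,
\begin{equation}\label{xirho}
\min(\xi,1-\xi)\le C\rho\qquad\mbox{on }[a,b].
\end{equation}
The proof is split into three lemmas. The first shows that the weights in \eqref{pf} are essentially bounded.

\begin{lem}\label{weights}
We have $d_n=o(\sqrt n)$, and there is a constant $C_1$ such that
$$\sum_{k=1}^nw_k^2\,\one_{(w_k^2>C_1)}=o(n).$$
\end{lem}

\begin{proof}
Put $y_k=\la_k^{(n)}/\sqrt n$ and $\omega_n=\frac1n\sum_kw_k^2\delta_{y_k}$. Let $M=2\max(|a|,b)$ and $\xi_n(y)=N_{n+1}(y\sqrt n)-N_n(y\sqrt n)$. By \eqref{pf} and an integration by parts,
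\begin{equation}\label{Rn}
\begin{split}
R_n(z):=\frac{p_{n+1}(z\sqrt n)}{\sqrt n\,p_n(z\sqrt n)}&=z-\frac{d_n}{\sqrt n}-\int\frac{\omega_n(dy)}{z-y}\\
&=(z-M)\exp\int_{-M}^M\frac{\xi_n(y)}{z-y}\,dy .
\end{split}
\end{equation}
Let $R(z)$ be the last expression with $\xi$ in place of $\xi_n$. Since $\xi$ is H\"older continuous, $R$ is bounded near $[a,b]$ in the upper half-plane.

Let $\psi(u)=u-\lfloor u+\frac12\rfloor$. This function has period one and mean zero, and it vanishes at the integers. Write $F_m(y)=mF(y\sqrt{n/m})$ for $m=n,n+1$. Then
\begin{equation}\label{dec}
\xi_n=B_n+\psi(F_n)-\psi(F_{n+1}),
\end{equation}
where, uniformly on $[-M,M]$,
$$B_n(y)=F_{n+1}(y)-F_n(y)=\int_n^{n+1}\xi(y\sqrt{n/t})\,dt=\xi(y)+O(n^{-\alpha}).$$

Let $U$ be a compact interval on which $\rho>\rho_0>0$. For large $n$, a subinterval of $U$ on which $F_m$ grows by one has length at most $1/(n\rho_0)$. On such a subinterval $F_m'$ is constant up to a factor $1+O(n^{-\alpha})$, so the integral of $\psi(F_m)$ over it is $O(n^{-1-\alpha})$. Hence for every interval $V\subset U$,
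\begin{equation}\label{prim}
\Big|\int_V\psi(F_m(y))\,dy\Big|\le\frac1{n\rho_0}+O(n^{-\alpha})|V| .
\end{equation}

In particular $\psi(F_m)\to0$ and $\xi_n\to\xi$ in the weak$^*$ topology of $L^\infty[-M,M]$. So $R_n\to R$ locally uniformly off $[-M,M]$. Expanding at infinity, we see that $d_n/\sqrt n$ converges and that $\omega_n$ converges weakly to a finite measure $\omega$ on $[a,b]$. The limit of $d_n/\sqrt n$ is zero, because $\sum_{r<n}d_r=o(n^{3/2})$ by \eqref{mom}. The measure $\omega$ has no atoms, because $R$ is bounded near $[a,b]$.

Thus $\limsup_n\omega_n([a,b]\setminus K)$ is as small as we like for a suitable compact $K\subset(a,b)$. It remains to find $C_1$ such that, for every such $K$ and all large $n$, $w_k^2\le C_1$ whenever $y_k\in K$. By compactness it is enough to take a subsequence with $y_k\to x\in(a,b)$, where $k=k(n)$, and to bound $\limsup w_k^2$ independently of $x$. Put $\eta=1/(n\rho(x))$ and $z=y_k+i\eta$. From \eqref{Rn},
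\begin{equation}\label{wk}
w_k^2\le n\eta\,\im R_n(z)=\frac{|R_n(z)|\sin(\pi h_n)}{\rho(x)},\qquad h_n=\frac1\pi\int_\R\frac{\xi_n(y_k+\eta u)}{1+u^2}\,du .
\end{equation}

Since $F_n(y_k+\eta u)=k-\frac12+u+o(1)$, the function $\xi_n(y_k+\eta u)$ tends to $\lfloor u+\xi(x)\rfloor-\lfloor u\rfloor$ for almost every $u$. This limit takes the values $0$ and $1$, and is periodic with mean $\xi(x)$. The periodization of $1/(\pi(1+u^2))$ is less than $2$. Therefore $\lim h_n\le2\xi(x)$ and $\lim(1-h_n)\le2(1-\xi(x))$, and so
\begin{equation}\label{sine}
\limsup\,\sin(\pi h_n)\le2\pi\min(\xi(x),1-\xi(x)).
\end{equation}

Next we bound $\int_{-M}^M(\xi_n-\xi)/(z-y)\,dy$ by means of \eqref{dec}. The term $B_n-\xi$ contributes $O(n^{-\alpha}\log n)$. Let $U$ be a compact interval around $x$ on which $\rho>\rho(x)/2$. Outside $U$ the terms $\psi(F_m)$ contribute $o(1)$, by weak$^*$ convergence. On $U$ we integrate by parts, using the primitive of $\psi(F_m)$ that vanishes at $y_k$. By \eqref{prim}, each of the two terms contributes at most
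$$o(1)+\int_U\frac{2\eta+O(n^{-\alpha})|y-y_k|}{|z-y|^2}\,dy\le2\pi+o(1).$$
Hence $|R_n(z)|\le e^{4\pi+o(1)}|R(z)|$. Together with \eqref{wk}, \eqref{sine} and \eqref{xirho}, this bounds $\limsup w_k^2$ by a constant that does not depend on $x$.
\end{proof}

From now on $n_l=l(l+1)/2$, so the block $I_l$ has size $l$.

\begin{lem}\label{local}
There are $\sigma_0>0$ and a non-random real symmetric array $\mY$ with the limiting spectral measure $\mu$ such that $\mY^{ll}=0$ and $\|\mY^{kl}\|\le\sigma_0\sqrt l$ for all $k<l$.
\end{lem}

\begin{proof}
Carry out \eqref{border} with independent uniform signs. Once the array is built, delete its diagonal, and delete from each column $y$ the terms with $w_k^2>C_1$. By Lemma \ref{weights} and (F1), the limit is still $\mu$. Given the earlier signs, each new column now satisfies
$$E\exp\langle h,y\rangle\le\exp(C_1|h|^2/2)\qquad\mbox{for all }h.$$

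For $k\le l$, let $\mA$ be the part of the block $\mY^{kl}$ that lies above the diagonal of $\mY$. Conditioning column by column gives $P(|e^T\mA e'|>s)\le2e^{-s^2/2C_1}$ for unit vectors $e,e'$. Using $\frac14$-nets of size at most $9^l$ on both spheres, we get $P(\|\mA\|>\sigma_0\sqrt l)\le e^{-l}$ for a suitable $\sigma_0$.

By the Borel--Cantelli lemma there is a realization in which only finitely many blocks violate this bound. Fix it and delete those blocks. Then delete the diagonal blocks too. They contribute $O(n^{3/2})$ to $\|\mY_n\|_\HS^2$, so (F1) applies.
\end{proof}

The third lemma will turn approximate pairwise independence into exact pairwise independence. Fix $\sigma\ge\sigma_0$ and write $\gamma=N(0,\sigma^2)$.

\begin{lem}\label{birk}
Let $t=t^{(m)}\in\R^m$ be a sequence of random vectors, with $m\to\infty$, whose coordinates have uniformly bounded fourth moments. Suppose that the law of $t_i$ tends to $\gamma$ uniformly in $i$, and that $\frac1m\sum_i\delta_{t_i}\to\gamma$ in probability. Let $G_1<\dots<G_m$ be the order statistics of an independent sample from $\gamma$. Then there are random permutations $\pi$ of $\{1,\dots,m\}$, with $(t,\pi)$ independent of $G$, such that every $\pi(i)$ is exactly uniform and
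$$\frac1m\sum_{i=1}^mE(t_i-G_{\pi(i)})^2\to0 .$$
\end{lem}

\begin{proof}
Let $\pi_0(i)$ be the rank of $t_i$ among the coordinates of $t$. Then $\frac1m\sum_i(t_i-G_{\pi_0(i)})^2$ is the squared quadratic Wasserstein distance between the two empirical measures. Its expectation tends to zero, by the hypotheses.

Fix $r$ and cut $\{1,\dots,m\}$ into $r$ intervals whose sizes differ by at most one. Let $\pi_1$ be $\pi_0$ followed by independent uniform shuffles of these intervals. Then $\frac1m\sum_iE(G_{\pi_0(i)}-G_{\pi_1(i)})^2$ tends to twice the average conditional variance of $\gamma$ on its $r$ intervals of mass $1/r$. This is small when $r$ is large.

The empirical quantiles of $t$ converge in probability to those of $\gamma$. So $\pi_0(i)$ falls in each of the $r$ intervals with probability $1/r+o(1)$, uniformly in $i$. Hence the doubly stochastic matrix $Q_{ij}=P(\pi_1(i)=j)$ has all its entries equal to $(1+o(1))/m$. Put $\theta=1-(m\max Q_{ij})^{-1}$, which tends to zero. Then
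$$\tfrac1m=(1-\theta)Q_{ij}+\theta Q'_{ij}$$
for a doubly stochastic matrix $Q'$. By Birkhoff's theorem, $Q'_{ij}=P(\pi_2(i)=j)$ for some random permutation $\pi_2$.

Toss an independent coin, and take $\pi=\pi_2$ with probability $\theta$ and $\pi=\pi_1$ otherwise. Every $\pi(i)$ is now uniform, and this step adds $O(\theta)$ to the cost. Finally, for each $m$ choose the $r\le m$ with the smallest cost.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{T3}]
\emph{Step 1: an array that is nearly Gaussian in pairs.} Let $\mY$ be the array of Lemma \ref{local}. For $k<l$ put
$$v_{kl}=\frac{\|\mY^{kl}\|_\HS^2}{kl}\le\sigma_0^2 .$$
Take independent Haar orthogonal matrices on the blocks $I_l$, and denote their rows by $o_j\in\R^l$, $j\in I_l$. Cut each $I_k$ into $\lceil\sqrt k\rceil$ classes of nearly equal size, and let $[i]$ be the class of $i$. Let the $g_{[i],j}$ be further independent standard Gaussians. Define a symmetric array $\mT$ with zero diagonal blocks by
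$$T_{ij}=o_i^T\mY^{kl}o_j+\sqrt{\sigma^2-v_{kl}}\;g_{[i],j},\qquad i\in I_k,\ j\in I_l,\ k<l .$$
Then $E(T_{ij}^2)\le\sigma^2$ for all $i,j$. The second term defines an array whose $n$th corner has rank at most twice the number of classes that meet $[1,n]$, which is $O(n^{3/4})$. By (F1) and (F2), $\mT$ has the limit $\mu$.

We will build the new array one column at a time. Let $\calF_j$ be generated by $o_1,\dots,o_j$ and by all the other random choices made for the columns $1,\dots,j$. For $j\in I_l$, let $\Pi_j$ be the projection of $\R^l$ onto the orthogonal complement of $\{o_{j'}:j'\in I_l,\ j'<j\}$, and let $D_j$ be its rank. Given $\calF_{j-1}$, the vector $o_j$ is uniform on the unit sphere of the range of $\Pi_j$. For $i\in I_k$, $k<l$, write
$$o_i^T\mY^{kl}o_j=\langle b_i,\sqrt{D_j}\,o_j\rangle,\qquad b_i=\sqrt{l/D_j}\;\Pi_ja_i,\qquad a_i=l^{-1/2}(\mY^{kl})^To_i .$$

Call the pair $(k,j)$ \emph{large} if $\sqrt l\le k<l$ and $D_j\ge\sqrt l$. Call it \emph{good} if it is large and
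$$|\langle b_i,b_{i'}\rangle-v_{kl}\one_{(i=i')}|\le l^{-1/10}\qquad\mbox{for all }i,i'\in I_k .$$
Goodness is $\calF_{j-1}$-measurable.

We have $|a_i|\le\sigma_0$ and $E\langle a_i,a_{i'}\rangle=v_{kl}\one_{(i=i')}$. Apply the first part of (F3) to $\langle a_i,a_{i'}\rangle$, conditioning on $o_i$ when $i\neq i'$. Then apply its second part to $a_i\pm a_{i'}$, using that $\Pi_j$ is independent of these vectors. We find that a large pair fails to be good with probability at most $Cl^2\exp(-cl^{1/4})$. So almost surely all but finitely many large pairs are good.

Consider a good pair, and condition on $\calF_{j-1}$. Two-dimensional projections of $\sqrt{D_j}\,o_j$ are asymptotically standard Gaussian as $l\to\infty$. So the law of $T_{ij}$ tends to $\gamma$, and the law of $(T_{ij},T_{i'j})$ tends to $\gamma\otimes\gamma$ when $[i]\ne[i']$. Both limits are uniform over all good pairs, all $i,i'\in I_k$ and all values of the conditioning. The conditional fourth moments are uniformly bounded. Only a fraction $O(k^{-1/2})$ of the pairs $i,i'$ lie in one class, so by Chebyshev's inequality the empirical measure of $(T_{ij})_{i\in I_k}$ tends to $\gamma$ in probability. Thus these vectors satisfy the hypotheses of Lemma \ref{birk} along every sequence of good pairs with $l\to\infty$. The conclusion of that lemma therefore holds uniformly.

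\smallskip
\emph{Step 2: rearrangement.} For each $j\in I_l$ and $k<l$, let $G^{k,j}$ be the order statistics of a fresh sample of size $k$ from $\gamma$. Put
$$X'_{ij}=G^{k,j}_{\pi(i)},\qquad i\in I_k,$$
where $I_k$ is identified with $\{1,\dots,k\}$. If $(k,j)$ is good, $\pi$ is the permutation that Lemma \ref{birk} attaches to $(T_{ij})_{i\in I_k}$, conditionally on $\calF_{j-1}$. Otherwise $\pi$ is a fresh uniform permutation. Fill the diagonal blocks, on and above the diagonal, with fresh independent variables of law $\gamma$. Extend $\mX'$ symmetrically.

Each $\pi(i)$ is conditionally uniform and independent of $G^{k,j}$. So, given $\calF_{j-1}$, every $X'_{ij}$ with $i\le j$ has exactly the law $\gamma$. In particular, upper-triangular entries in different columns are independent.

We check that $\|\mX'_n-\mT_n\|_\HS=o(n)$ almost surely. Let $c_j$ be the sum of $(X'_{ij}-T_{ij})^2$ over all $i\in I_k$ with $(k,j)$ good. By Step 1, $E(c_j\,|\,\calF_{j-1})=o(j)$ uniformly, and $E(c_j^2)\le Cj^2$. The martingale
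$$\sum_j j^{-2}\big(c_j-E(c_j\,|\,\calF_{j-1})\big)$$
is bounded in $L^2$. Kronecker's lemma gives $\sum_{j\le n}c_j=o(n^2)$ almost surely.

The diagonal blocks and the pairs that are not large occupy $O(n^{7/4})$ non-random positions of the $n$th corner. Their expected contribution to the squared norm is $O(n^{7/4})$. By Markov's inequality along $n=2^r$, and monotonicity, their contribution is $o(n^2)$ almost surely. Only finitely many other positions remain. By (F1), $\mX'$ has the limit $\mu$.

\smallskip
\emph{Step 3: shuffling.} Let $\tau$ permute each block $I_l$ uniformly, independently over $l$ and independently of everything else. Put $X_{ij}=X'_{\tau(i)\tau(j)}$. By (F2) the limit is still $\mu$, and every entry has the law $\gamma$.

The entries $X_{ij}$, $i\le j$, of the diagonal blocks are independent of each other and of the rest. Consider two entries above the diagonal blocks. If they lie in different columns, then given $\tau$ they come from different columns of $\mX'$, so they have the law $\gamma\otimes\gamma$. Suppose that they lie in the same column $j\in I_l$, and condition on $\tau(j)$. The vector $(X_{ij})_{i\le n_{l-1}}$ consists of the independent samples $G^{k,\tau(j)}$, $k<l$, each listed in an independent uniform order. Its coordinates are therefore independent with the law $\gamma$.
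\end{proof}

\subsection{Proof of Proposition \ref{sharp}}

The law $\mu_*$ gives equality in \eqref{adm} on all of its support. We will show that this rigidity lets row $i$ interact only with rows near $2^ki$, $k\in\mathbb Z$, and these are too few to carry the variance.

Suppose that $\mX$ has the limit $\mu_*$ and that $E|X_{ij}|^2\le C_0$. Fix $M\ge2$. Put $s_r=\frac12+\frac r{2M}$ and
$$S_r=\bigcup_{k\ge0}2^{-k}(s_{r-1},s_r],\qquad r=1,\dots,M .$$
These sets have length $1/M$ and partition $(0,1]$. Let $\mP_r$ be the projection onto the coordinates $i$ with $i/n\in S_r$. The expectation of $\sum_r\tr_n((\mP_r\mW_n\mP_r)^2)$ is at most $C_0/M+o(1)$. By Fatou's lemma there is a realization with $\mu_{\mW_n}\to\mu_*$, and a subsequence along which this sum is at most $2C_0/M$.

Form a tracial ultraproduct of the matrix algebras along this subsequence, and denote its trace by $\tau$. Replace by $0$ the $o(n)$ eigenvalues of $\mW_n$ that lie outside $[-2,2]$, and let $x$ be the class of the resulting sequence. For $0<t\le1$, let $p_t$ be the class of the projections onto the first $\lfloor tn\rfloor$ coordinates. Regard $x_t=p_txp_t$ as an operator on the range of $p_t$. Under $\tau/t$ its law is $\mu_*$ dilated by $\sqrt t$. The class of $\mP_r$ is
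$$P_r=\sum_{k\ge0}(p_{2^{-k}s_r}-p_{2^{-k}s_{r-1}}).$$
Perturbations of rank $o(n)$ do not affect limits of spectral measures, and the second moment is lower semicontinuous. Therefore
\begin{equation}\label{small}
\sum_{r=1}^M\tau\big((P_rxP_r)^2\big)\le2C_0/M .
\end{equation}

We claim that for $s<t<2s$ and $t\le1$,
\begin{equation}\label{frozen}
\one_K(x_t^2)=\one_K(x_s^2)\qquad\mbox{for every Borel set }K\subset(t/2,s).
\end{equation}

Let $e=p_t-p_s$ and $J=(\sqrt{t/2},\sqrt s)$. For $\im z>0$ consider, on the range of $e$, the Schur complement
$$R(z)=e(z-x)e-exp_s(z-x_s)^{-1}p_sxe .$$
It has positive imaginary part, and $R(z)^{-1}=e(z-x_t)^{-1}e$. By the exponential representation of operator Herglotz functions \cite{GMN}, applied in the separable algebra generated by $x$, $p_s$ and $p_t$,
$$\log R(z)=A+\int_\R\Big(\frac1{y-z}-\frac y{1+y^2}\Big)\Xi(y)\,dy,\qquad A=A^*,\quad0\le\Xi(y)\le e .$$
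Also $\tau\log R(z)=\tau\log(z-x_t)-\tau\log(z-x_s)$, since the two sides have the same derivative and their difference vanishes at infinity. Taking imaginary parts, we get for almost every $y\in J$
$$\tau(\Xi(y))=\tau(\one_{(y,\infty)}(x_t))-\tau(\one_{(y,\infty)}(x_s))=(t-y^2)-(s-y^2)=\tau(e).$$
So $\Xi=e$ almost everywhere on $J$. Hence $R^{-1}$ continues analytically across $J$ and is selfadjoint there.

Stieltjes inversion now gives $e\one_J(x_t)e=0$, that is, $\one_J(x_t)\le p_s$. For $K\subset J$, the range of $\one_K(x_t)$ is therefore invariant under $x_s$, and $x_s=x_t$ on it. So $\one_K(x_t)\le\one_K(x_s)$. Both projections have trace $\int_K2y\,dy$, so they are equal. The same argument for $-x$ completes the proof of \eqref{frozen}.

Put $Q(s,t)=\one_{(s,t)}(x_t^2)$. The law of $x_t^2$ is continuous and is carried by $(t/2,t)$. Applying \eqref{frozen} to the pairs $(s,t)$ and $(t/2,s)$, we get
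$$p_t-p_s=\one_{(s,t)}(x_t^2)-\one_{(s/2,t/2)}(x_s^2)=Q(s,t)-Q(s/2,t/2).$$
So the series for $P_r$ telescopes, and $P_r=Q(s_{r-1},s_r)$. By \eqref{frozen} once more, this equals $\one_{(s_{r-1},s_r)}(x^2)$. Thus every $P_r$ commutes with $x$, and the left side of \eqref{small} is $\tau(x^2)=\frac34$. This is a contradiction when $M$ is large. \qed

\section{Concluding remarks}
\begin{enumerate}
\item The proof of Theorem \ref{T1} applies without change to $\mX_n/n^{\alpha}$ for any $\alpha>0$. The limits are then the laws that have a density $\rho$ off the origin with $0\le F(x)-\alpha x\rho(x)\le1$.

\item The passage between $\xi_n$ and $\omega_n$ in \eqref{Rn} is the Markov--Krein correspondence; see Kerov \cite{Kerov}. For the semicircle law, $\xi$ is the distribution function of the arcsine law. In that case it is the known limit profile of the interlacing spectra of two consecutive corners of a Wigner matrix, found by Kerov; see Bufetov \cite{Buf}.

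\item For identically distributed Gaussian entries we have found the closure of the set of limits and a large subset of it, but not the set itself. The number $\sigma_0^2$ in Theorem \ref{T3} may exceed the variance of $\mu$. The difference between $\sigma^2$ and that variance is carried by $o(n)$ large eigenvalues. We have not determined the smallest $\sigma$ that works for a given $\mu$.

\item Our arrays are not claimed to be strictly stationary, a limitation they share with the example in \cite{Oraby}. By Theorem \ref{T1} and Proposition \ref{sharp}, the limits of strictly stationary arrays of finite variance form a proper subclass of the admissible laws. We leave its description open.
\end{enumerate}

\end{document}
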